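# Three-Dimensional Guidance with Impact Time and Field-of-View Constraints: The Exact Cost of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how late a constant-speed vehicle can be made to reach a stationary target when its trajectory must depend continuously on its launch state. The lead angle is bounded by $\alpha<\pi/2$, the magnitude of the acceleration is bounded, and the launch range is fixed. For every common impact time, we determine the least number of continuous modes that a guidance law needs. It is one, two or three.

The thresholds are explicit. Suppose that every heading within the field of view is allowed at launch, and that the range is $R\ge 6\sin\alpha$ turning radii. In normalized time, the largest common impact time of a continuous law is then $R\sec\alpha-4(\tan\alpha-\alpha)$ in the plane. In space, with all line-of-sight directions allowed, it is $R\sec\alpha-6(\tan\alpha-\alpha)$. For launches along the line of sight from all directions, continuity also multiplies the least worst-case control effort by a factor that tends to $2.955\ldots$ as the demanded delay tends to zero. The impossibility results cover laws with or without memory. The laws that attain the bounds store the launch state.

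**Keywords:** Impact time, Field-of-view constraints, Three-dimensional engagement, Topological obstruction.

## 1 Introduction

A vehicle that cannot change its speed can postpone its arrival only by pointing away from its target. The field of view (FOV) of its sensor limits the size of this lead but leaves its direction free. In the plane there are two directions to choose from. In space there is a circle of them, and a guidance law has to select one at every launch state.

Impact time guidance goes back to Jeon, Lee and Tahk [2]. Kim and Kim [3] handled the FOV bound in the plane by treating the lead angle as a virtual input. Samrat, Singh and Kumar [1] carried this design to three dimensions. They observed that infinitely many virtual heading inputs give the same effective lead angle, and they derived sufficient impact time intervals for four choices. Their upper bound for arbitrary laws is

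$$
t_{\rm f}\le \frac{r(0)}{V_{\rm m}\cos\sigma_{\max}}, \tag{1}
$$

where $r(0)$ is the launch range, $V_{\rm m}$ the speed and $\sigma_{\max}$ the lead angle bound. The same bound appears in the work of Lu, Chen and Wang [4] on planar minimum-effort guidance. They also show that an extremal is not optimal if its velocity aligns with the line of sight (LOS) at an intermediate time. Planar vector fields with prescribed arrival time, without a turn rate bound, are constructed in [5].

Topology is known to restrict continuous control. Bhat and Bernstein [6] showed this for global attitude stabilization, and recent continuous designs for spatial nonholonomic vehicles exclude a polar set [7]. Farber [8] introduced the count of continuous rules needed by a motion planner. Using cup products, he proved that the circle needs two rules and the two-sphere three. Błaszczyk and Carrasquel [9] studied a version of this count that accounts for path length. Our count of modes and our cup product argument are adapted from [8].

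To our knowledge, it has not been asked how much impact time is lost by the *best continuous* choice of lead direction. This paper answers that question. The main contributions are as follows.

- A continuous spatial law that serves all LOS directions must align some trajectory with the LOS at two ranges prescribed in advance. One range is arbitrary. The other is any range at which a hardest turn from an allowed launch heading reaches the LOS (Theorem 1).
- For every set of LOS directions and every bound on the launch lead angle, the least number of continuous modes is determined at every common impact time (Theorem 3).
- At launch ranges of at least $6\sin\sigma_{\max}$ turning radii, with all directions and all headings within the FOV allowed, bound (1) is replaced for continuous spatial laws by the attained bound
$$
t_{\rm f}\le \frac{r(0)}{V_{\rm m}\cos\sigma_{\max}}-\frac{6V_{\rm m}}{a_{\max}}\,(\tan\sigma_{\max}-\sigma_{\max}).
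$$
Here $a_{\max}$ is the acceleration limit. In the plane the factor $6$ becomes $4$ (Theorem 4).
- For aligned launches from all directions and small delays, the least worst-case effort of a continuous law is governed by the second buckling eigenvalue of a clamped–pinned column. The optimal effort is governed by the first (Theorem 5).

The shortest and longest flights from a single launch state enter only as elementary steps, and no novelty is claimed for them.

Section 2 states the problem, and Section 3 contains the results and proofs. Section 4 evaluates the thresholds in an example, and Section 5 concludes.

## 2 Problem Formulation

Consider a point mass in $\mathbb R^n$, $n\in\{2,3\}$, and a target at the origin. Lengths are measured in units of the turning radius $V_{\rm m}^2/a_{\max}$, and times in units of $V_{\rm m}/a_{\max}$. The kinematics are

$$
\dot x=v,\qquad \dot v=a,\qquad |v|=1,\qquad |a|\le 1,
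$$

with $a$ measurable. The range is $r=|x|$, and the effective lead angle $\sigma$ is the angle between $v$ and $-x$. Write $\alpha=\sigma_{\max}\in(0,\pi/2)$ and $s=\sin\alpha$.

**Definition 1.** A *flight* is a trajectory that starts at range $R$, first reaches the origin at a time $T$, and satisfies $\sigma\le\alpha$ before that time. We call $T$ its impact time. The flight is *aligned* at range $\rho$ if $\sigma=0$ when $r=\rho$. By convention, every flight is aligned at range $0$.

Since $\dot r=-\cos\sigma\le-\cos\alpha$, a flight can be parametrized by $r\in(0,R]$. A prime denotes $d/dr$.

A launch state is a pair $z=(u,w)$ with $|u|=1$ and $w\perp u$. It represents

$$
x(0)=Ru,\qquad v(0)=w-\sqrt{1-|w|^2}\,u,
$$

so that $|w|=\sin\sigma(0)$. Given a nonempty set of directions $\Omega\subset S^{n-1}$ and a bound $\beta\in[0,\alpha]$ on the launch lead angle, put

$$
Z=\{(u,w):\ u\in\Omega,\ w\perp u,\ |w|\le\sin\beta\}.
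$$

The case $n=3$, $\Omega=S^2$ is called the *full spatial problem*.

**Assumption 1.** The launch range satisfies $R>2\sin\beta$.

If $R<2\sin\beta$, some launch states admit no flight at all, as Lemma 4 below shows.

**Definition 2.** A *continuous law* on $A\subset Z$ assigns to each $z\in A$ a flight from $z$, such that the position and velocity at range $r$ are continuous in $(z,r)\in A\times(0,R]$. An *$m$-mode law* is a cover of $Z$ by $m$ locally closed sets, with a continuous law on each. A law has impact time $T$ if all its flights do.

A locally closed set is the intersection of an open and a closed subset of $Z$. Definition 2 includes every static or dynamic feedback whose flights depend continuously on the launch state before arrival. Indeed, the bound on $\dot r$ makes the time at which a given range is reached continuous. The acceleration command itself need not be continuous.

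**Problem 1.** For each $T$, find the least number of modes of a law on $Z$ with impact time $T$.

## 3 Main Results

We first describe flights by their lead as a function of range. We then prove that certain alignments are unavoidable, and construct laws that lose no more time than these alignments cost.

Two classical facts are used. A continuous tangent vector field on $S^2$ has a zero (the hairy ball theorem). A continuous map from the closed unit ball of $\mathbb R^d$ to $\mathbb R^d$ that fixes the boundary pointwise has a zero. We also need the following result, in integral cohomology.

**Lemma 1** ([10, §§9–11]). *Let $\pi:E\to S^2$ be the tangent bundle and $E_0$ the complement of its zero section. There is a class $U\in H^2(E,E_0)$ such that $c\mapsto U\smile\pi^*c$ is an isomorphism $H^2(S^2)\to H^4(E,E_0)$. The image $\bar U$ of $U$ in $H^2(E)$ equals $\pi^*e$, where the Euler class $e$ is twice a generator. In particular, $U\smile\bar U\ne0$.*

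**Lemma 2.** *Let $B=\{(u,\xi):u\in S^2,\ \xi\perp u,\ |\xi|\le1\}$. Let $f,g:B\to\mathbb R^3$ be continuous and orthogonal to $u$, and suppose that $f(u,\xi)=\xi$ whenever $|\xi|=1$. Then $f$ and $g$ have a common zero.*

*Proof.* Regard $f$ and $g$ as maps $B\to E$ that preserve $u$. The inclusion $\iota:(B,\partial B)\to(E,E_0)$ induces an isomorphism in cohomology. By linear interpolation, $f$ is homotopic to $\iota$ as a map of pairs, and $g$ is homotopic to $\iota$ as a map into $E$. Hence

$$
f^*U\smile g^*\bar U=\iota^*(U\smile\bar U)\neq0\quad\text{in }H^4(B,\partial B).
$$

The two factors are restrictions of classes in $H^2(B,\{f\ne0\})$ and $H^2(B,\{g\ne0\})$. If there were no common zero, these two open sets would cover $B$. The product would then come from $H^4(B,B)=0$, a contradiction. ∎

### 3.1 Description of Flights using the Lead Profile

To compare leads at different ranges, we transport them back to the plane $u^\perp$. For a flight, let $\ell=x/r$ and solve

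$$
Q'=(\ell'\ell^{\mathsf T}-\ell\,\ell'^{\mathsf T})Q,\qquad Q(R)=I.
$$

The matrix $Q$ is orthogonal, and $Qu=\ell$. Define the *lead profile* $p$ and two related scalars by

$$
p=r\,Q^{\mathsf T}(v+\ell\cos\sigma)\in u^\perp,\qquad h=|p|=r\sin\sigma,\qquad q=\sqrt{r^2-h^2},
$$

with $p(0)=0$. Then $p(R)=Rw$, and the zeros of $p$ are the alignments. The impact time is

$$
\tau[h]=\int_0^R\frac{r\,dr}{\sqrt{r^2-h(r)^2}}. \tag{2}
$$

On functions with $0\le h\le sr$, the functional $\tau$ is increasing. It is also continuous under pointwise convergence, because the integrand is at most $\sec\alpha$.

Call a Lipschitz map $p:[0,R]\to u^\perp$ *admissible* for $z=(u,w)$ if

$$
p(R)=Rw,\qquad |p|\le sr,\qquad |p'|\le r\ \text{ almost everywhere}.
$$

These conditions are convex. The next lemma is a spatial form of the classical pedal formula for curvature.

**Lemma 3.** *Every flight satisfies, almost everywhere,*

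$$
|h'|\le r|a|\le|p'|. \tag{3}
$$

*Every map admissible for $z$ is the lead profile of a flight from $z$. A family of flights is a continuous law if and only if its profiles $p_z(r)$ are continuous in $(z,r)$ for $r>0$.*

*Proof.* Since $\ell'=-(v+\ell\cos\sigma)/q=-Qp/(rq)$, we have

$$
Q'=-\frac{Q(pu^{\mathsf T}-up^{\mathsf T})}{rq},\qquad x=rQu,\qquad v=\frac{Q(p-qu)}{r}. \tag{4}
$$

Differentiating $v$, and using $qq'=r-p\cdot p'$ and $\dot r=-q/r$, gives

$$
a=-\frac{Q\,[\,q\,p'+(p\cdot p')u\,]}{r^2},\qquad r^4|a|^2=q^2|p'|^2+(p\cdot p')^2.
$$

Now $p\cdot p'=hh'$, $|h'|\le|p'|$ and $q^2+h^2=r^2$. This proves (3).

Conversely, given an admissible $p$, define $Q,x,v$ by (4) with $Q(R)=I$. Then $x'=-(r/q)v$. With time defined by $dt=-(r/q)\,dr$, the curve starts from $z$, has unit velocity $v$, and satisfies $\sin\sigma=|p|/r\le s$. The same computation gives $|a|\le|p'|/r\le1$. The curve therefore extends to the origin as a flight with profile $p$.

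The continuity statement follows from continuous dependence in the two linear equations for $Q$. ∎

For ranges $\rho,\rho_1,\rho_2\in[0,R]$, define

$$
d_\rho(r)=\tfrac12|r^2-\rho^2|,\qquad H_{\rho}=\min\{sr,\,d_0,\,d_\rho\},\qquad H_{\rho_1,\rho_2}=\min\{H_{\rho_1},H_{\rho_2}\}.
$$

Each of these functions has slope at most $r$ in absolute value, since the term $sr$ is active only where $r\ge2s$. For $0\le y\le\sin\beta$, define

$$
\rho(y)=\sqrt{R^2-2Ry},\qquad L_y(r)=\max\{0,\ \tfrac12(r^2-\rho(y)^2)\},\qquad \rho_*=\rho(\sin\beta)>0.
$$

Thus $\rho(y)$ is the range at which a hardest turn from $|w|=y$ reaches the LOS. The ratio $L_y(r)/r$ is nondecreasing and equals $y$ at $r=R$, so $L_y\le sr$.

**Lemma 4.** *Every flight satisfies $h\le d_0$. A flight from $(u,w)\in Z$ satisfies $h\ge L_{|w|}$. A flight aligned at $\rho_1$ and $\rho_2$ has impact time at most $\tau[H_{\rho_1,\rho_2}]$.*

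*Proof.* By (3), $|h'|\le r$. Integrate this inequality from $0$, from $R$, and from each alignment. Then use $h\le sr$ and (2). ∎

The answer to Problem 1 is expressed through four numbers:

$$
\begin{aligned}
T_{\min}&=\tau[L_{\sin\beta}], &
T_1&=\min_{\rho_*\le\rho_1\le R,\ \ 0\le\rho_2\le\rho_1}\tau[H_{\rho_1,\rho_2}],\\
T_2&=\min_{\rho_*\le\rho_1\le R}\tau[H_{\rho_1}], &
T_3&=\tau[H_R].
\end{aligned} \tag{5}
$$

The minima exist by compactness. Moreover $T_1<T_2\le T_3$, since an additional zero at $\rho_2=\rho_1/2$ strictly lowers $H_{\rho_1}$ near that range.

### 3.2 Alignments Forced by Continuity

In the following theorem, the flights of a law need not share an impact time.

**Theorem 1.** *Fix $\rho_1\in[\rho_*,R]$ and $\rho_2\in[0,R]$.*

1. *Every continuous law on $Z$ has a flight aligned at $\rho_1$.*
2. *In the full spatial problem, every continuous law on $Z$ has a flight aligned at both $\rho_1$ and $\rho_2$.*
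3. *In the full spatial problem, every two-mode law has a flight aligned at $\rho_1$.*

*Proof.* Suppose first that $\rho_1=R$. Any launch with $w=0$ proves statements 1 and 3. Statement 2 follows by applying the hairy ball theorem to $u\mapsto p_{(u,0)}(\rho_2)$.

Now let $\rho_1<R$, and choose $y\in(0,\sin\beta]$ with $\rho(y)=\rho_1$. To each $b=(u,\xi)$ with $u\in\Omega$, $\xi\perp u$ and $|\xi|\le1$, assign a launch state and a range:

$$
z(b)=\Big(u,\ \frac{y\,\xi}{\max\{|\xi|,1/2\}}\Big),\qquad r(b)=\rho_1+(R-\rho_1)\max\{0,\,2|\xi|-1\}.
$$

For a continuous law, put

$$
F(b)=\frac{p_{z(b)}(r(b))}{Ry}. \tag{6}
$$

This map is continuous and orthogonal to $u$, and it equals $\xi$ when $|\xi|=1$. If $|\xi|>1/2$, the launch has $|w|=y$ and $r(b)>\rho(y)$, so $F(b)\ne0$ by Lemma 4. Every zero of $F$ therefore has $r(b)=\rho_1$ and gives a flight aligned at $\rho_1$.

For statement 1, fix $u$. The map $\xi\mapsto F(u,\xi)$ fixes the boundary of the unit ball of $u^\perp$, so it has a zero.

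For statement 2, apply Lemma 2 to $f=F$ and $g(b)=p_{z(b)}(\rho_2)$.

For statement 3, suppose that neither mode has a flight aligned at $\rho_1$. The preimages $A_1,A_2$ of the two domains under $b\mapsto z(b)$ are locally closed and cover $B$. Formula (6) gives a continuous, nowhere vanishing map $F_i$ on $A_i$.

Choose an open set $O_i\subset B$ in which $A_i$ is closed. Set $F_i=\xi$ on $O_i\cap\partial B$, which agrees with its values on $A_i\cap\partial B$. Extend $F_i$ to $O_i$ by Tietze's theorem, and project its values onto $u^\perp$. Then shrink $O_i$ to the open set where $F_i\neq0$, which still contains $A_i$.

Let $\chi_1,\chi_2$ be a partition of unity subordinate to $O_1,O_2$, and put

$$
f=\chi_1F_1+\chi_2F_2,\qquad g=\chi_1F_1.
$$

Then $f=\xi$ on $\partial B$. Wherever $g=0$, we have $\chi_1=0$ and hence $f=F_2\ne0$. This contradicts Lemma 2. ∎

**Remark 1.** By Lemma 4, every continuous law for the full spatial problem has a flight of duration at most $T_1$. If a time $T>T_1$ is demanded, that flight arrives early by at least $T-T_1$. The argument concerns only the realized motion, so it applies whatever autopilot produces the flights.

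### 3.3 Derivation of Laws Attaining the Bounds

At an alignment, the direction of the lead can change at no further cost. The construction uses one tangent field before an alignment and another after it. Near the singular point of either field, the part of the flight that uses that field shrinks to nothing.

**Theorem 2.** *Let $T\ge T_{\min}$. In the full spatial problem, an $m$-mode law with impact time $T$ exists whenever $T\le T_m$, for $m=1,2,3$. In the plane, or in space with $\Omega\ne S^2$, one mode suffices when $T\le T_2$, and two suffice when $T\le T_3$.*

*Proof.* **Adjustment of the impact time.** Let $S_z=L_{|w|}\,w/|w|$, with $S_z=0$ when $w=0$. This profile is admissible and continuous in $(z,r)$, and $\tau[|S_z|]\le T_{\min}$.

Suppose that on $A\subset Z$ we have admissible profiles $P_z$, continuous in $(z,r)$, such that

$$
P_z\not\equiv S_z,\qquad S_z\cdot(P_z-S_z)\ge0,\qquad \tau[|P_z|]\ge T. \tag{7}
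$$

The profiles $S_z+\lambda(P_z-S_z)$, $0\le\lambda\le1$, are admissible by convexity. Their impact time is continuous in $(z,\lambda)$ and, by (7), strictly increasing in $\lambda$. Exactly one value $\lambda(z)$ therefore gives impact time $T$. This value is continuous in $z$, by uniqueness and compactness of $[0,1]$. Lemma 3 then gives a continuous law on $A$. It remains to choose $P_z$.

In space, fix $N\in S^2$. Stereographic projection gives continuous unit tangent fields $X$ on $S^2\setminus\{N\}$ and $Y$ on $S^2\setminus\{-N\}$.

**One mode for $T\le T_1$.** Put $\rho_1=\rho(|w|)$ and $\rho_2=\rho_1(1+u\cdot N)/2$. Define

$$
P_z(r)=
\begin{cases}
S_z(r), & \rho_1\le r\le R,\\
H_{\rho_1,\rho_2}(r)\,X(u), & \rho_2\le r<\rho_1,\\
H_{\rho_1,\rho_2}(r)\,Y(u), & 0\le r<\rho_2 .
\end{cases} \tag{8}
$$

The pieces vanish at the junctions, so $P_z$ is admissible. For the same reason, the scalar coefficients of $X$ and $Y$, extended by zero, are continuous in $(z,r)$. The coefficient of $X$ vanishes identically at $u=N$, and that of $Y$ at $u=-N$. Since both fields are bounded, $P_z(r)$ is continuous on all of $Z\times[0,R]$.

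On $[\rho_1,R]$ we have $H_{\rho_1,\rho_2}=L_{|w|}$. Hence $|P_z|=H_{\rho_1,\rho_2}$ everywhere, and $\tau[|P_z|]\ge T_1$. The difference $P_z-S_z$ is not identically zero, and it is nonzero only where $S_z=0$. Thus (7) holds.

**Two modes for $T\le T_2$.** On $\{u\ne N\}$, use (8) with $\rho_2=0$, so that only $X$ occurs. On $\{u\ne-N\}$, do the same with $Y$ in place of $X$. In both cases $|P_z|=H_{\rho_1}$, and (7) holds.

**Three modes for $T\le T_3$.** On $\{w\ne0\}$, take

$$
P_z=\min\{sr,\ d_0,\ R|w|+d_R\}\,\frac{w}{|w|}.
$$

Assumption 1 gives $P_z(R)=Rw$, so this profile is admissible. Its norm is at least $\max\{L_{|w|},H_R\}$, which gives (7). On $\{w=0,\ u\neq N\}$ take $P_z=H_RX(u)$. On $\{w=0,\ u\ne-N\}$ take $P_z=H_RY(u)$.

**The remaining cases.** If $n=3$ and $\Omega\ne S^2$, choose $N\notin\Omega$. If $n=2$, let $X(u)$ be $u$ rotated through a right angle. In either case $X$ is defined on all of $\Omega$. The mode that uses $Y$ can then be dropped from each of the last two constructions. ∎

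**Remark 2.** These laws select a flight from the launch state, and so they use memory. We do not prove that a memoryless feedback attains $T_1$.

### 3.4 Analysis of the Cost of Continuity

#### 3.4.1 Achievable Impact Time

The preceding results solve Problem 1.

**Theorem 3.** *Under Assumption 1, no law on $Z$ has impact time $T<T_{\min}$ or $T>T_3$. For $T_{\min}\le T\le T_3$, the least number of modes is as follows.*

| Impact time | Full spatial problem | Plane, or $\Omega\ne S^2$ |
|---|---|---|
| $T\le T_1$ | 1 | 1 |
| $T_1<T\le T_2$ | 2 | 1 |
| $T_2<T\le T_3$ | 3 | 2 |

*Proof.* The first statement follows from Lemma 4, applied to launches with $|w|=\sin\beta$ and with $w=0$. Theorem 2 shows that the listed numbers suffice.

For necessity, apply Theorem 1 at the minimizing ranges in (5), followed by Lemma 4. Statement 1 gives $T\le T_2$ for every continuous law. In the full spatial problem, statement 2 gives $T\le T_1$ for one mode, and statement 3 gives $T\le T_2$ for two modes. ∎

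The thresholds have closed forms because an isolated alignment costs the same time at every range. Put

$$
\Delta=2(\tan\alpha-\alpha).
$$

**Theorem 4.** *Under Assumption 1, $0<T_2-T_1\le\Delta$. If $R\ge6\sin\alpha$, then $T_2-T_1=\Delta$ and $T_{\min}<T_1$. If in addition $\beta=\alpha$, then*

$$
T_1=R\sec\alpha-3\Delta,\qquad T_2=R\sec\alpha-2\Delta,\qquad T_3=R\sec\alpha-\Delta-\Gamma,
$$

*where*

$$
\Gamma=\int_0^{\alpha}\Big(\frac{\cos\varphi}{\cos\alpha}-1\Big)\Big(1-\frac{\sin\varphi}{\sqrt{R^2+\sin^2\varphi}}\Big)d\varphi\ \in\ (0,\Delta/2).
$$

*Proof.* For $r>0$, define

$$
c_\rho(r)=\sec\alpha-\frac{r}{\sqrt{r^2-\min\{sr,d_\rho(r)\}^2}}\ \ge0.
$$

By (2),

$$
\tau[H_{\rho_1,\rho_2}]=R\sec\alpha-\int_0^R\max\{c_0,c_{\rho_1},c_{\rho_2}\}\,dr. \tag{9}
$$

The function $c_\rho$ vanishes outside the interval

$$
I_\rho=\big[\sqrt{\rho^2+s^2}-s,\ \sqrt{\rho^2+s^2}+s\big],
$$

which has length $2s$. For $\rho>0$, substitute $\sin\varphi=(r^2-\rho^2)/(2r)$ on $I_\rho$. Then $\varphi$ runs over $[-\alpha,\alpha]$, and $r=\sin\varphi+\sqrt{\rho^2+\sin^2\varphi}$. Hence

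$$
\frac{r\,dr}{\sqrt{r^2-d_\rho^2}}=\frac{dr}{\cos\varphi}=\Big(1+\frac{\sin\varphi}{\sqrt{\rho^2+\sin^2\varphi}}\Big)d\varphi. \tag{10}
$$

The second term is odd, so the integral of (10) is $2\alpha$. For $\rho=0$, the substitution $r=2\sin\varphi$ gives the same value. Therefore

$$
\int_0^\infty c_\rho\,dr=2s\sec\alpha-2\alpha=\Delta\qquad\text{for every }\rho. \tag{11}
$$

Including $c_{\rho_2}$ in the maximum in (9) thus lowers $\tau$ by at most $\Delta$. Together with $T_1<T_2$, this proves the first statement.

Now let $R\ge6s$. For $\rho_1\in[\rho_*,R]$ we have $\rho_1^2+s^2\ge(R-s)^2$, so $I_{\rho_1}\subset[4s,\infty)$. Also $I_0=[0,2s]$, and the choice $\rho_2=\sqrt8\,s<\rho_1$ gives $I_{\rho_2}=[2s,4s]$. These three intervals have disjoint interiors. It follows that $T_1=T_2-\Delta$ and that

$$
\tau[H_{\rho_1}]=R\sec\alpha-2\Delta+\int_R^\infty c_{\rho_1}\,dr. \tag{12}
$$

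For $r\ge R\ge\rho_1$, the value $c_{\rho_1}(r)$ is nondecreasing in $\rho_1$. Both minima in (5) are therefore attained at $\rho_1=\rho_*$. The function $H_{\rho_*,\rho_2}$ dominates $L_{\sin\beta}$ and differs from it, so $T_1>T_{\min}$.

If $\beta=\alpha$, then $I_{\rho_*}=[R-2s,R]$, and the last integral in (12) vanishes at $\rho_1=\rho_*$. This gives $T_2$ and $T_1$. Finally, (10) gives $\int_0^Rc_R\,dr=\Gamma$, which yields $T_3$. The second factor in the integrand of $\Gamma$ lies in $(0,1)$ for $\varphi>0$, and the first integrates to $\Delta/2$. ∎

At long range the loss is a fixed time. At short range, even for aligned launches, it is about two thirds of the available delay.

**Proposition 1.** *Let $\beta=0$ and fix $\alpha$. Then*

$$
\lim_{R\to0}\frac{T_1-R}{T_2-R}=\frac{5\sqrt6-12}{9\sqrt2-12}=0.3399\ldots
$$

*Proof.* Here $\rho_1=R$. For $R\le2s$ the term $sr$ is inactive, and $H_{R,\rho_2}/r\le R/2$. Direct integration gives, for $0\le b\le c$,

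$$
\int_b^c\frac{\min\{r^2-b^2,\ c^2-r^2\}^2}{r^2}\,dr=2\sqrt2\,(c^2-b^2)\sqrt{b^2+c^2}-\tfrac83(c^3-b^3).
$$

Expanding (2), we obtain $\tau[H_{R,\gamma R}]=R+R^3G(\gamma)/8+O(R^5)$ uniformly in $\gamma\in[0,1]$, where

$$
G(\gamma)=2\sqrt2\,\big[\gamma^3+(1-\gamma^2)\sqrt{1+\gamma^2}\,\big]-\tfrac83.
$$

For $\gamma>0$, the derivative of $G$ has the sign of $3\gamma\sqrt{1+\gamma^2}-1-3\gamma^2$, which is the sign of $3\gamma^2-1$. The limit is therefore $G(1/\sqrt3)/G(0)$, as stated. ∎

#### 3.4.2 Control Effort

Continuity has a cost even when the demanded time is well below $T_1$. Consider the full spatial problem with $\beta=0$ and $T=R+\delta$. The effort of a flight is $J=\int_0^T|a|^2dt$.

Let $J_1(\delta)$ be the infimum of $J$ over flights of duration $T$ from one aligned launch. By symmetry, it does not depend on $u$. Let $J_2(\delta)$ be the infimum of $\sup_u J$ over continuous laws with impact time $T$.

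Let $\mu_1=4.4934\ldots$ and $\mu_2=7.7252\ldots$ be the first two positive roots of $\tan\mu=\mu$, the buckling equation of a clamped–pinned column. The lower bound below combines Theorem 1 with the nodal comparison argument of Sturm–Liouville theory [11].

**Theorem 5.** *Fix $R$ and $\alpha$. As $\delta\downarrow0$,*

$$
J_j(\delta)=\frac{2\mu_j^2}{R^2}\,\delta+O(\delta^2),\qquad j=1,2.
$$

*Consequently, $J_2(\delta)/J_1(\delta)\to(\mu_2/\mu_1)^2=2.955\ldots$*

*Proof.* Put $k_j=\mu_j/R$. Let $\psi_j$ be the positive multiple of $\sin k_jr-k_jr\cos k_jr$ for which $\int_0^R\psi_j^2r^{-2}dr=1$. Then $\psi_j=O(r^3)$, $\psi_j'=O(r^2)$, $\psi_j(R)=0$, and

$$
-\big(\psi_j'/r^2\big)'=k_j^2\,\psi_j/r^2.
$$

Integration by parts gives $\int_0^R\psi_j'^2r^{-2}dr=k_j^2$. It also shows that $\psi_1,\psi_2$ are orthogonal for the weight $r^{-2}$, as are their derivatives.

**Lower bounds.** For $j=1$, take any flight from an aligned launch. For $j=2$, Theorem 1 provides, in any continuous law, a flight aligned at $R\mu_1/\mu_2$. In both cases $h$ vanishes at every zero of $\psi_j$ in $[0,R]$. Between consecutive zeros, Picone's identity reads

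$$
\frac{h'^2-k_j^2h^2}{r^2}=\frac1{r^2}\Big(h'-\frac{h\psi_j'}{\psi_j}\Big)^2+\Big(\frac{h^2\psi_j'}{r^2\psi_j}\Big)'.
$$

The boundary terms vanish at the positive zeros, because these are simple and $h$ is Lipschitz. They vanish at $0$ because $h\le r^2/2$. Using (3) and $|dt/dr|\ge1$, we get

$$
J\ge\int_0^R\frac{h'^2}{r^2}\,dr\ge k_j^2\int_0^R\sin^2\sigma\,dr.
$$

The Cauchy–Schwarz inequality gives $h(r)^2\le r^3J/3$, so $\cos^2\sigma\ge1-RJ/3$. Also

$$
\sin^2\sigma\ge2\cos^2\sigma\,(\sec\sigma-1),\qquad \int_0^R(\sec\sigma-1)\,dr=\delta.
$$

Hence $J\ge2k_j^2(1-RJ/3)\,\delta$, that is,

$$
J\ge\frac{2k_j^2\,\delta}{1+2k_j^2R\delta/3}.
$$

**Upper bounds.** For $j=2$, take

$$
p_u=\lambda\Big(\sqrt{\tfrac{1-u\cdot N}{2}}\;\psi_1X(u)+\sqrt{\tfrac{1+u\cdot N}{2}}\;\psi_2Y(u)\Big).
$$

Each coefficient vanishes at the singular point of its field, so this family is continuous on $S^2$. It is admissible for small $\lambda\ge0$, uniformly in $u$. By orthogonality,

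$$
\int_0^R\frac{|p_u|^2}{r^2}\,dr=\lambda^2,\qquad\int_0^R\frac{|p_u'|^2}{r^2}\,dr\le k_2^2\lambda^2.
$$

The impact time is $R+\lambda^2/2+O(\lambda^4)$ uniformly in $u$, and it is strictly increasing in $\lambda$. For small $\delta$, a continuous choice $\lambda(u)$ with $\lambda^2=2\delta+O(\delta^2)$ therefore gives impact time exactly $R+\delta$. By (3),

$$
J\le\int_0^R\frac{|p_u'|^2}{r^2}\,\frac rq\,dr\le2k_2^2\delta+O(\delta^2).
$$

For $j=1$, apply the same argument to $\lambda\psi_1$ times a unit vector in $u^\perp$. ∎

### 3.5 Choice of Virtual Inputs

The virtual heading inputs of [1] are expressed in an azimuth–elevation frame, which is undefined when the LOS is vertical. Theorem 3 bounds what any repair of this singularity can achieve. If a choice of virtual inputs produces a continuous law for the full spatial problem, its common impact time is at most $T_1$.

The theorem also identifies how to recover the planar value $T_2$. It suffices to exclude one launch direction, or to allow a second mode. An externally supplied roll reference has the same effect, since it can replace $X(u)$ in the proof of Theorem 2. Such a reference is information beyond the point-mass launch state considered here.

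## 4 Performance Study

We evaluate the thresholds at the scale of the example in [1], with $V_{\rm m}=250$ m/s, $r(0)=10\sqrt2$ km and $\alpha=60^\circ$. We take $a_{\max}=98.1$ m/s² and $\beta=\alpha$. Then $R\approx22.20$, so Theorem 4 applies, and $\Delta$ corresponds to $3.49$ s. The entries below come from Theorem 4 and (10). No simulation is involved.

| Quantity | Time (s) |
|---|---|
| Least common impact time, $T_{\min}$ | 57.0 |
| Largest for one mode in the full spatial problem, $T_1$ | 102.7 |
| Largest for two modes there, or one mode in the plane, $T_2$ | 106.2 |
| Largest for any number of modes, $T_3$ | 107.9 |
| Necessary bound (1) | 113.1 |

For example, an impact time of $105$ s is feasible from every launch state. A continuous planar law achieves it, but no continuous law for the full spatial problem does. At $107$ s, the plane needs two modes and the full spatial problem needs three.

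The interval $(59.19,\,86.27)$ s reported in [1] is a sufficient interval for one law and one launch state. The simulations there also use per-axis acceleration limits and an autopilot lag, so those figures are not directly comparable with the table.

## 5 Conclusion

The least number of continuous modes needed for a common impact time was determined for a constant-speed vehicle with bounded lead angle and acceleration, a stationary target and a fixed launch range. When all spatial directions must be served, continuity forces one more alignment with the LOS than in the plane. At ranges of at least $6\sin\sigma_{\max}$ turning radii, this alignment costs exactly $2(V_{\rm m}/a_{\max})(\tan\sigma_{\max}-\sigma_{\max})$. For aligned launches and small delays, it nearly triples the least worst-case effort. It remains open whether memoryless feedback can approach the same thresholds, and what the exact effort penalty is at large delays.
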